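# SIMPLICITY BIAS WITHOUT A SIMPLE TARGET: THE LEARNING CURVE OF RANDOM BOOLEAN TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large random AND/OR tree, conditioned to fit a sample, is known to generalize when the target has a small formula. We study the same learner on an *arbitrary* target, with uniform inputs and with or without label noise. We prove that (i) if some formula that is small relative to the sample has error $\eta$, then the tree has error at most $2\eta(1-\eta)+o(1)$, which is sharp, whereas description-length arguments give order $\eta\log(1/\eta)$; (ii) for every Boolean function, outside boundedly many short ranges of the sample size $s$, the error is within $\epsilon$ of the least Gini impurity of a partition of formula size $s$; and (iii) where this impurity is stable, a majority vote of interpolating trees approaches the error of the best formula of size $s$, on average over sample sizes up to $s$.

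## 1 INTRODUCTION

An overparameterized model can generalize with no help from an optimizer. *Simplicity Bias in Overparameterized Machine Learning* (Berchenko, 2024, Theorem 1) shows this for a learner that draws AND/OR trees on $n$ variables until one fits $s$ examples. If the target has a formula of size $u\,s/\log n$, the accuracy is asymptotically at least $e^{-u}$. The proof combines a union bound with a lower bound on the prior probability of the target (Lefmann & Savický, 1997; Chauvin et al., 2004). Buzaglo et al. (2024) give a general form of this argument and apply it to quantized networks.

Exact simplicity is a fragile assumption, since changing one percent of a truth table can make its formula size exponential. Suppose only that a simple predictor has error $\eta$, and let $H$ be the binary entropy in nats. For shortest programs (Manoj & Srebro, 2023), and for minimal and random threshold networks (Harel et al., 2024), the known guarantee is $1-e^{-H(\eta)}\sim\eta\log(1/\eta)$. Both works obtain the smaller value $2\eta(1-\eta)$ when the mistakes are independent noise. For two-part description length and its PAC-Bayesian analogue, $1-e^{-H(\eta)}$ is the exact worst case over priors (Zhu & Srebro, 2025; Zhu et al., 2026).

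We show that random trees meet the nearest-neighbor bound $2\eta(1-\eta)$ of Cover & Hart (1967) wherever the mistakes lie, and we then identify their learning curve. The reason is that **a tree that nearly fits the sample can be repaired by grafting a small tree onto it, at essentially the cost of tossing coins**. Trees that predict too poorly on a simple region are therefore outnumbered by repaired ones.

Several ideas have precedents. Block constructions and entropy bounds for formula size go back to Lupanov (1960) and Pippenger (1977); we need a version for probability rather than size. Our comparison resembles the first-order condition for log-optimal portfolios (Bell & Cover, 1980) and the link between post-processing and calibration (Błasiok et al., 2023). Nakkiran & Bansal (2020) conjectured that interpolators reproduce label frequencies on learnable regions. Discarding a few exceptional sizes by monotonicity appears in Błasiok et al. (2024).

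## 2 RESULTS

We give an upper bound valid at every sample size, then a matching lower bound, and finally a result on votes.

**Learning an arbitrary target.** Let $X$ be uniform on $\{0,1\}^n$, and let $Y\in\{0,1\}$ have any conditional law given $X$. The sample consists of independent copies $(X_i,Y_i)$, $i\in[s]$. Write $\mathrm{err}(g)=\Pr(g(X)\ne Y)$.

Let $\mathcal T_{m,n}$ be the set of plane binary trees with $m$ AND/OR gates and a literal at each leaf. Let $\Pi$ be the uniform law on it.

```
Naive Algorithm (Berchenko, 2024).
    1. Draw trees independently from Π.
    2. Output the first tree, f̂, that fits every example.
```

The output has law $\Pi$ conditioned on fitting. Put $Z=\Pi(T\text{ fits the sample})$.

All limits are along an arbitrary sequence of instances satisfying

$$n,s\to\infty,\qquad m\ge 400ns,\qquad\text{and either } Y=f(X)\text{ or } s=o(2^{n/2}).$$

The last condition ensures that, with high probability (whp), no input occurs with both labels. The target, and any formula or partition we compare against, may vary along the sequence but may not depend on the sample. The statement "whp $\xi\le b+o(1)$" means $\Pr(\xi>b+\epsilon)\to0$ for each fixed $\epsilon>0$. By passing to subsequences, we may assume in proofs that bounded parameters converge. Logarithms are natural.

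Write $|A|$ for the number of leaves of a tree. The *size* $\ell(g)$ is the least number of leaves of a tree computing $g$, and constants have size $0$. We identify sets with their indicators. Size is invariant under complement and subadditive under union and intersection.

For a partition $\mathcal C$ of the cube, put $\mu_C=\Pr(X\in C)$ and $p_C=\Pr(Y=1\mid X\in C)$. Its size and its *Gini impurity* are

$$\ell(\mathcal C)=\sum_{C\in\mathcal C}\ell(C),\qquad G(\mathcal C)=\sum_{C\in\mathcal C}2\mu_Cp_C(1-p_C).$$

Equivalently, $G(\mathcal C)=2\,\mathbb E(Y-p(X))^2$, where $p=p_C$ on $C$.

**Theorem 1 (Random trees compete with every simple predictor)** *With high probability the naive algorithm halts. Moreover:*

*(i) For any partition $\mathcal C$, with $U=\ell(\mathcal C)\log n/s$, whp*
$$\mathrm{err}(\hat f)\le G(\mathcal C)+\sqrt{G(\mathcal C)\,U}+2U+o(1).$$

*(ii) For any $g$, with $\eta=\mathrm{err}(g)\le1/2$ and $u=\ell(g)\log n/s$, whp*
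$$\mathrm{err}(\hat f)\le\min\Big\{2\eta(1-\eta)+2\sqrt{\eta u}+4u,\ \ 1-e^{-H(\eta)-u}\Big\}+o(1).$$

*Remark*: The second term in (ii) is the usual description-length bound. At $\eta=0$ it recovers Berchenko's theorem, with leaves counted in place of gates. The two counts differ by one, which is immaterial when $s/\log n\to\infty$. The improvement lies in (i) and in the first term of (ii).

*Proof.* Give a tree $A$ the *weight* $\mathrm{wt}(A)=(200n)^{-|A|}$. We use two lemmas, proved in the appendix.

**Lemma 1 (Trees imitate coins)** *Fix $\theta\in(0,1)$. There is a deterministic $\kappa=o(s)$ such that whp the following holds for all $K_0,K_1\subseteq[s]$ whose sets of inputs are disjoint. The trees $N$ with $|N|\le\kappa$ that output $0$ on $K_0$ and $1$ on $K_1$ have total weight at least $e^{-\kappa}(1-\theta)^{|K_0|}\theta^{|K_1|}$.*

**Lemma 2 (Grafting)** *For large $s$ there is a set $\mathcal T^\circ\subseteq\mathcal T_{m,n}$ with $\Pi(\mathcal T^\circ)\ge1-e^{-s}$ such that, for every sample,*

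$$Z\ge\sum_{|A|\le s}\mathrm{wt}(A)\,\Pi(T\in\mathcal T^\circ,\ T\vee A\text{ fits}),\tag{1}$$

$$Z\ge\frac1{128s^3}\sum_{|A|\le s,\ A\text{ fits}}\mathrm{wt}(A).\tag{2}$$

Taking $\theta=1/2$ in Lemma 1 and using (2), we get whp

$$Z\ge2^{-s}e^{-o(s)}\ge e^{-0.7s}.\tag{3}$$

So whp the algorithm halts, and its output avoids any given set of $\Pi$-measure at most $e^{-s}$.

The main step is a local statement. Let $\mathrm{kl}(p\|a)$ denote the relative entropy between Bernoulli laws.

**Proposition 1** *Let $C\subseteq\{0,1\}^n$ and $y\in\{0,1\}$. Suppose that $\Pr(X\in C)\to\mu$, $\Pr(Y=y\mid X\in C)\to p$ and $\ell(C)\log n/s\to u$. If $0<a<p$ and $\mu\,\mathrm{kl}(p\|a)>u$, then whp*
$$\Pr\big(\hat f(X)=y\ \big|\ X\in C,\ Y=y\big)>a,$$
*where the probability is over a fresh example.*

Negating all literals and exchanging AND with OR preserves $\Pi$, so we may take $y=1$. Let $I_0$ and $I_1$ index the examples in $C$ with labels $0$ and $1$. Let $\mathcal B$ be the set of $T\in\mathcal T^\circ$ with $\Pr(T(X)=1\mid X\in C,Y=1)\le a$. Fix $\theta\in(0,1)$. For $J\subseteq I_1$, put

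$$Z_{\mathcal B}=\Pi(T\in\mathcal B,\ T\text{ fits}),\qquad Z_{-J}=\Pi(T\in\mathcal T^\circ,\ T\text{ fits }[s]\setminus J),$$

$$c_J=\theta^{|J|}(1-\theta)^{|I_0|+|I_1|-|J|}.$$

Suppose the mistakes of $T$ on the sample form a set $E\subseteq I_1$. Represent $C$ by a minimal tree, and omit it if $C$ is the whole cube. Then $T\vee(C\wedge N)$ fits whenever $N$ is $0$ on $I_0$ and $1$ on $E$. By Lemma 1, whp for all $E$, such $N$ have total weight at least

$$e^{-\kappa}(1-\theta)^{|I_0|}\theta^{|E|}=e^{-\kappa}\sum_{E\subseteq J\subseteq I_1}c_J.$$

Since $\ell(C)+\kappa=o(s)$, inequality (1) gives whp

$$Z\ge e^{-(u+o(1))s}\sum_{J\subseteq I_1}c_JZ_{-J}.\tag{4}$$

Now condition on $I_0$, on $I_1$, and on the examples outside $J$. The examples in $J$ are independent draws from the law given $\{X\in C,Y=1\}$. A tree in $\mathcal B$ fits them with probability at most $a^{|J|}$. Hence, with $0/0=0$,

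$$\mathbb E[Z_{\mathcal B}/Z_{-J}\mid I_0,I_1]\le a^{|J|}.\tag{5}$$

Let

$$D=\sum_Jc_Ja^{-|J|}=(1-\theta)^{|I_0|}(1-\theta+\theta/a)^{|I_1|},\qquad\nu_J=c_Ja^{-|J|}/D.$$

The $\nu_J$ sum to one, so convexity of $t\mapsto1/t$ gives

$$\frac{D\,Z_{\mathcal B}}{\sum_Jc_JZ_{-J}}\le\sum_J\nu_J\frac{Z_{\mathcal B}}{a^{|J|}Z_{-J}}.$$

By (5), the right side has mean at most $1$, so it is whp at most $s$. Together with (4), this gives $Z_{\mathcal B}/Z\le e^{(u+o(1))s}/D$.

By the law of large numbers, in probability,

$$\frac{\log D}{s}\to\mu\big[(1-p)\log(1-\theta)+p\log(1-\theta+\theta/a)\big].$$

For $p<1$, the choice $\theta=(p-a)/(1-a)$ makes this limit $\mu\,\mathrm{kl}(p\|a)>u$. For $p=1$, the limit exceeds $u$ when $\theta$ is close to $1$. Thus $Z_{\mathcal B}/Z\to0$ in probability. Since $\hat f\in\mathcal T^\circ$ whp by (3), Proposition 1 follows.

We next make the bound explicit. For $0<d<p$,

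$$\mathrm{kl}(p\|p-d)=\int_{p-d}^p\frac{p-t}{t(1-t)}\,dt\ge\frac{d^2}{2p(1-p+d)}.$$

So the proposition applies to $a=p-d$ whenever $\mu d>2u+\sqrt{2u\mu p(1-p)}$. Consequently, whp,

$$\Pr\big(X\in C,\ \hat f(X)=Y=y\big)\ge\mu p^2-p\Big(2u+\sqrt{2u\mu p(1-p)}\Big)-o(1).\tag{6}$$

If no such $d$ exists, (6) is trivial.

To prove (i), we may assume $U$ is bounded. If the number of cells is bounded, sum (6) over both labels and all cells, and apply Cauchy–Schwarz.

For a general partition, fix $k$, divide $[0,1]$ into $k$ equal intervals, and merge the cells whose $p_C$ lie in the same interval. A variable confined to an interval of length $1/k$ has variance at most $1/(4k^2)$. The merged partition $\mathcal C_k$ therefore has at most $k$ cells and satisfies

$$\ell(\mathcal C_k)\le\ell(\mathcal C),\qquad G(\mathcal C)\le G(\mathcal C_k)\le G(\mathcal C)+\frac1{2k^2}.\tag{7}$$

Since $k$ is arbitrary, (i) follows.

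For the first bound in (ii), partition by the value of $g$. Then $U=2u$, and $G(\mathcal C)\le2\eta(1-\eta)$ by concavity.

For the second bound, assume $u$ is bounded and fix $\theta\in(0,1/2)$. Consider $A=(g\wedge N_1)\vee N_2$. If $N_1$ and $N_2$ were independent coins of biases $(1-2\theta)/(1-\theta)$ and $\theta$, then $A$ would differ from $g$ independently at each input with probability $\theta$. For constant $g$, a single coin does the same. Sum Lemma 1 over the patterns of these coins on the distinct sample inputs, and apply (2). This gives whp

$$Z\ge e^{-(u+o(1))s}\,\theta^{\eta s}(1-\theta)^{(1-\eta)s}.$$

Letting $\theta$ approach $\lim\eta$ yields $Z\ge e^{-(u+H(\eta)+o(1))s}$. By Markov's inequality, the fitting trees of accuracy at most $a$ have measure at most $s\,a^s$ whp. Dividing by $Z$ completes the proof. ⊠

*Example 1.* Let an adversary change $5\%$ of the truth table of $x_1$. By counting, most of the resulting functions have size $\Omega(2^n/\log n)$, so the guarantee for exactly simple targets needs $\Omega(2^n)$ examples. As soon as $s/\log n\to\infty$, the description-length bound gives limiting error at most about $18\%$, and Theorem 1 gives at most $9.5\%$. The ratio of these two bounds is unbounded as $\eta\to0$.

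**The learning curve.** Define

$$G(L)=\min\{G(\mathcal C):\ell(\mathcal C)\le L\},\qquad G_-=G(s/\log^2n),\qquad G_+=G(s\log^3s).$$

The function $G(L)$ depends only on the target. It is nonincreasing and takes values in $[0,1/2]$.

**Theorem 2 (The error is the Gini impurity)** *For every target, whp*
$$G_--(G_--G_+)^{1/4}-o(1)\ \le\ \mathrm{err}(\hat f)\ \le\ G_-+o(1).$$
*In particular, if $G_--G_+\to0$, then $\mathrm{err}(\hat f)-G(s)\to0$ in probability.*

*Proof.* The upper bound is Theorem 1(i) with $U\le1/\log n$. The lower bound needs one more lemma, also proved in the appendix. It adapts the pruning approach of Lefmann & Savický (1997) and Chauvin et al. (2004).

**Lemma 3 (Pruning)** *There is an absolute constant $K$ such that, for large $s$, all trees outside a set of $\Pi$-measure at most $e^{-s}$ agree with some function of size at most $Ks\log^2s$ on all but a fraction $1/s$ of the cube.*

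Fix $k$, and apply (7) to a partition attaining $G_-$. Call the result $\mathcal C$, let $p$ be its cell-mean function, and put

$$\Delta=G(\mathcal C)-G_+\le G_--G_++\frac1{2k^2}.$$

Let $\ell(g)=O(s\log^2s)$. Splitting each cell by $g$ gives a partition of size at most $s\log^3s$ for large $s$. Its cell-mean function $p'$ therefore satisfies $2\,\mathbb E(p'-p)^2\le\Delta$. Since $\mathbb E[g(Y-p);C]=\mathbb E[(g-\frac12)(p'-p);C]$, we obtain

$$\sum_{C\in\mathcal C}\big|\mathbb E[g(Y-p);C]\big|\le\sqrt{\Delta/8}.\tag{8}$$

This holds simultaneously for all such $g$. By Lemma 3 and (3), it holds whp for $g=\hat f$, with $1/s$ added on the right.

For each cell, set

$$\alpha_C=\Pr(\hat f=Y=1\mid C)-p_C^2,\qquad\beta_C=\Pr(\hat f=Y=0\mid C)-(1-p_C)^2.$$

Direct expansion gives

$$G(\mathcal C)-\mathrm{err}(\hat f)=\sum_C\mu_C(\alpha_C+\beta_C),\qquad(1-p_C)\alpha_C+p_C\beta_C=\mathbb E[\hat f(Y-p)\mid C].$$

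By (6) with $u=0$, the negative parts satisfy $\sum_C\mu_C(\alpha_C^-+\beta_C^-)=o(1)$ whp. Also $\alpha_C,\beta_C\le p_C(1-p_C)$, so

$$(\alpha_C^++\beta_C^+)^2\le2\big[(1-p_C)\alpha_C^++p_C\beta_C^+\big]\le2\big[\mathbb E[\hat f(Y-p)\mid C]+\alpha_C^-+\beta_C^-\big].$$

Average over cells, and use Jensen's inequality and (8). This gives $G(\mathcal C)-\mathrm{err}(\hat f)\le\Delta^{1/4}+o(1)$. Since $G(\mathcal C)\ge G_-$ and $k$ is arbitrary, the theorem follows. ⊠

**Corollary 1** *For each $\epsilon>0$ there is $n_0$ with the following property. For every Boolean function on $n\ge n_0$ variables there are at most $8/\epsilon^4$ intervals $[t,\ t\log^3t\,\log^2n]$ such that, for all $s\ge n_0$ outside them and all $m\ge400ns$,*
$$\Pr\big(|\mathrm{err}(\hat f)-G(s)|\le\epsilon\big)\ge1-\epsilon.$$

*Proof.* Theorem 2 holds along every sequence, so it holds uniformly over instances with $n$ and $s$ large. As $G_+\le G(s)\le G_-$, the conclusion follows unless $G_--G_+>(\epsilon/2)^4$. Cover these exceptional $s$ greedily from the left by intervals of the stated form. Their left endpoints $t$ give disjoint ranges $[t/\log^2n,\ t\log^3t]$. On each range $G$ drops by more than $\epsilon^4/16$, and its total drop is at most $1/2$. ⊠

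*Remark 1*: As $\log_2s$ runs from $0$ to $n$, the exceptional intervals occupy total length $O_\epsilon(\log n)$.

*Remark 2*: The value $2\eta(1-\eta)$ in Theorem 1 is sharp. Let $Y$ be $X$'s first coordinate, flipped independently with probability $\eta$, and let $2\log^2n\le s=o(2^{n/2})$. Then $G_-=G_+=2\eta(1-\eta)$.

The same value is attained without noise. Draw the flip once for each input, obtaining a random function $f$. Whp no input repeats, so the learner sees the same data. By Hoeffding's inequality on the unseen inputs, errors against $f$ and against the noisy labels differ by $o(1)$. Averaging over $f$ gives a deterministic target attaining the bound.

**Votes of random trees.** A majority vote of independent runs on one sample still fits every example. It nevertheless removes the loss from $\eta$ to $2\eta(1-\eta)$.

**Theorem 3 (Interpolating votes are near-optimal)** *Suppose $G_--G_+\to0$, and fix an odd $r$. Choose $j$ uniformly from $\{0,\dots,s-1\}$, and let $M$ be the majority of $r$ independent runs on the first $j$ examples. Counting a failure to halt as error $1$,*
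$$\mathbb E\,\mathrm{err}(M)\le\min_{\ell(g)\le s}\mathrm{err}(g)+\frac1{\sqrt r}+o(1).$$

*Proof.* We use the chain-rule argument of Barron (1987). Fix $k\ge5$ and keep $\mathcal C,p,\Delta$ from the preceding theorem. The right side of (8) is now at most $1/(4k)+o(1)$.

Let $\delta=k^{-1/2}$, and let $\psi$ be $p$ clipped to $[\delta,1-\delta]$. Let $q_j(x)$ be the probability that a run on the first $j$ examples outputs $1$ at $x$, with $q_j=1/2$ if no tree fits. Write $q_j(y|x)$ and $\psi(y|x)$ for the associated Bernoulli laws.

Apply (2) to the trees $\bigvee_C(C\wedge N_C)$, using Lemma 1 in each cell with the limiting value of $\psi$. The cell formulas have combined weight $e^{-o(s)}$, so whp

$$\prod_{j<s}q_j(Y_{j+1}|X_{j+1})=Z\ge e^{-o(s)}\prod_{j<s}\psi(Y_{j+1}|X_{j+1}).\tag{9}$$

The inequality $\log v\le v-1-(\sqrt v-1)^2$ gives

$$\log\frac{q_j(y|x)}{\psi(y|x)}\le\frac{(q_j-\psi)(y-p)}{\psi(1-\psi)}+\frac{(q_j-\psi)(p-\psi)}{\psi(1-\psi)}-\frac{(q_j-\psi)^2}4.\tag{10}$$

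The middle term vanishes except where $p$ was clipped, and there it is at most $2\delta$.

By (3), whp every prefix of the sample is fitted with prior probability at least $e^{-0.7s}$. A run on any prefix then hits the exceptional set of Lemma 3 with probability at most $e^{-0.3s}$. Hence (8) holds for all the $q_j$, up to a uniform $o(1)$. The first term of (10) thus has mean at most $\delta/2+o(1)$ on a fresh example.

The right side of (10) is bounded. By Azuma's inequality, its sum along the sample is whp within $o(s)$ of the sum of its conditional means. With (9), this gives whp

$$\frac1s\sum_{j<s}\mathbb E_X(q_j-\psi)^2\le10\delta+o(1).$$

If $\bar q$ is the average of the $r$ runs, it follows that

$$\mathbb E|\bar q-p|\le\frac1{2\sqrt r}+\sqrt{10\delta}+\delta+o(1).$$

Finally, every Boolean $g$ satisfies

$$\mathrm{err}(g)=\mathbb E[p+g(1-2p)]-2\,\mathbb E[g(Y-p)].$$

The first term is always at least $\mathbb E\min(p,1-p)$. For $g=M$, it exceeds this value by at most $2\,\mathbb E_X|\bar q-p|$. By (8), the second term is at most $1/(2k)+o(1)$ in absolute value when $\ell(g)\le s$. The same holds whp for $M$, which is within distance $r/s$ of a function of size $O_r(s\log^2s)$. Let $k\to\infty$. ⊠

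## 3 DISCUSSION

**Counting vs. repairing.** A description-length argument compares all inaccurate trees with a single good explanation of the sample. It must pay for the entropy of that explanation's mistakes, which produces the factor $\log(1/\eta)$. Proposition 1 compares inaccurate interpolators with repaired near-interpolators. The number of ways to choose the repaired examples offsets the cost of repairing them. This cancellation requires Lemma 1 to match the probability of coin tosses up to a factor $e^{o(s)}$.

**What the bias selects.** The error $G(s)$ is that of a predictor which finds the best partition of size $s$ and then guesses in each cell according to the label frequencies. Theorem 2 shows that the naive algorithm matches this error at almost every scale. Theorem 3 shows that the excess caused by the guessing can be averaged away while still interpolating.

**Limitations.** The results are asymptotic, and Lemma 1 uses the uniform input distribution. Inside the exceptional intervals we have bounds rather than an exact value. For exactly simple targets we do not determine the optimal dependence on $u$. Theorem 3 averages over the sample size, and we do not know whether it holds at each individual size.

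## A APPENDIX

### Proof of Lemma 1

Let $V$ be the set of distinct sample inputs. It suffices to realize each complete pattern $z:V\to\{0,1\}$ with total weight at least $e^{-\kappa}\prod_{x\in V}\theta^{z(x)}(1-\theta)^{1-z(x)}$. Summing over completions then gives the lemma, since repeated inputs only decrease the claimed bound. Constants below may depend on $\theta$. Put

$$B=\min(s,\log^2n),\qquad d=\Big\lfloor\log_2\frac{\min(s,2^n)}B\Big\rfloor,\qquad b=\Big\lfloor\frac{\log_2n}8\Big\rfloor.$$

Then $B\to\infty$ and $2^d\le s/B$. Moreover, either $d=0$ or $B=\log^2n$.

*Step 1: blocks.* We split the cube into $2^d$ blocks by the values of tests $\chi_1,\dots,\chi_d$, and choose a set $F$ of $\lfloor n/10\rfloor$ coordinates.

- If $s\le2^{0.9n}$, let $\chi_i=x_i$ and let $F$ consist of the last coordinates. Given the blocks of all examples, their restrictions to $F$ are independent and uniform.
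- If $s>2^{0.9n}$, let $F$ consist of the first coordinates, and write $x'=(x_{d+1},\dots,x_n)$. For $i\in F$, let $\chi_i=x_i\oplus\phi_i(x')$, where the $\phi_i$ are independent uniformly random functions. For the other $i\le d$, let $\chi_i=x_i$. The map $x\mapsto(\text{block},x')$ is a bijection, so the images of the examples are uniform and independent of the $\phi_i$. Condition on these images. Distinct points in one block have distinct $x'$, so their restrictions to $F$ are independent and uniform.

For a block, let $W$ be its intersection with $V$. Call the block *good* if $|W|\le4B$ and, for every $Q\subseteq W$ with $|Q|\le b$, a uniform literal over $F$ is true on all of $Q$ with probability $(1\pm n^{-1/4})2^{-|Q|}$.

We claim that the block of a given example is bad with probability $n^{-\omega(1)}$. The size condition is automatic if $d=0$ or $s>2^n$. Otherwise, the number of other examples in the block is binomial with mean below $2B=2\log^2n$, and Chernoff's bound applies.

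For nonempty $Q$, the probability in the second condition is half the fraction of coordinates in $F$ on which all points of $Q$ agree. For independent uniform strings its mean is $2^{-|Q|}$, and the permitted deviation is at least $n^{-3/8}$. Hoeffding's inequality bounds the failure probability by $e^{-\Omega(n^{1/4})}$. A union bound over at most $2^{4B}$ subsets proves the claim.

By Markov's inequality, whp at most $s/n^2$ points of $V$ lie in bad blocks. Assume this from now on. The event does not involve $z$.

*Step 2: one conjunction.* Fix a good block. Put

$$w=\lceil\tfrac34\log_2B\rceil,\qquad\rho=2^{-w},\qquad\Lambda=4B^{1/4}.$$

Then $|W|\rho\le\Lambda\le4\sqrt{\log n}$. Let $S\subseteq W$ be the set on which a conjunction of $w$ independent uniform literals over $F$ is true. For $|Q|\le b$ we have $\Pr(S\supseteq Q)=(1\pm n^{-1/5})\rho^{|Q|}$.

Let $|Q|\le b/2$, and let $j$ be the largest odd integer at most $b/2$. The Bonferroni inequalities, truncated at order $j$, give

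$$\Pr(S=Q)\ge\rho^{|Q|}\Big[(1-\rho)^{|W|-|Q|}-\frac{\Lambda^{j+1}}{(j+1)!}-n^{-1/5}e^\Lambda\Big].$$

The first term in the bracket is at least $e^{-2\Lambda}=n^{-o(1)}$. The other two are $n^{-\omega(1)}$ and $n^{-1/5+o(1)}$. So, for large $n$,

$$\Pr(S=Q)\ge\tfrac12\rho^{|Q|}(1-\rho)^{|W|-|Q|}.\tag{11}$$

*Step 3: one block.* Let $t$ be least with $\theta':=1-(1-\rho)^t\ge\theta$. Then $t=O(B^{3/4})$ and $\theta'-\theta\le\rho\to0$.

Consider $t$ independent subsets of $W$, each containing each point independently with probability $\rho$. Their union has pattern $z|_W$ with probability

$$P_W=\prod_{x\in W}(\theta')^{z(x)}(1-\theta')^{1-z(x)}.$$

Given this union, each subset has binomial size with mean at most $\Lambda/\theta$. It exceeds $b/2$ with probability $n^{-\omega(1)}$. So all $t$ subsets have size at most $b/2$ with conditional probability at least $1/2$.

By (11), the OR of $t$ independent conjunctions agrees with $z$ on $W$ with probability at least $2^{-t-1}P_W$. With a fixed bracketing, each such formula has probability $(2|F|)^{-tw}$ and weight $(200n)^{-tw}$. The agreeing formulas thus have total weight at least $e^{-O(tw)}P_W$.

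*Step 4: assembly.* In a good block, use any of these formulas. In a bad block, use the OR of the minterms of the points with $z=1$, or $x_1\wedge\bar x_1$ if there are none. The bad blocks use at most $s/n$ leaves in total.

Join the blocks by a decision tree that tests $\chi_1,\dots,\chi_d$ in order, writing each test as $(\chi_i\wedge N')\vee(\bar\chi_i\wedge N'')$. Single-variable tests add at most $2(2^d-1)=O(s/\log^2n)$ leaves. The other tests occur only when $s>2^{0.9n}$, at fewer than $2^{|F|}$ nodes. Written as ORs of minterms, they add at most $2n\,2^{n-d+|F|}\le2^{n/4}$ leaves.

The tests and bad blocks therefore use $O(s/\log^2n)$ leaves and multiply the weight by $e^{-O(s/\log n)}$. The good blocks use at most

$$2^dtw=O\big(sB^{-1/4}\log B\big)=o(s)$$

leaves. Distinct choices in the blocks give distinct trees, so the total weights multiply. Replacing $\theta'$ by $\theta$ costs a further factor $e^{-O(\rho s)}$. All losses are $e^{-o(s)}$, uniformly in $z$. ⊠

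### Proof of Lemma 2

A *cherry* is a gate whose two children are leaves. A *twin* is a cherry whose two literals coincide. Let $\mathcal T^\circ$ consist of the trees with at least $m/(80n)$ twins.

A shape is determined by listing its gates in preorder and recording which children of each are gates. A shape with $c$ cherries has $c-1$ gates with two gate children. The number of shapes with fewer than $m/20$ cherries is therefore at most

$$2^m\sum_{i\le m/10}\binom mi\le2^{1.47m}.$$

For large $m$, this is at most a fraction $2^{-m/2}$ of the Catalan number. Given the shape, each cherry is a twin independently with probability $1/(2n)$. By Chernoff's bound,

$$1-\Pi(\mathcal T^\circ)\le2^{-m/2}+e^{-m/(320n)}\le e^{-s}.$$

Fix $A$ with $k=|A|\le s\le m/(400n)$. Contracting $k$ twins of $T\in\mathcal T^\circ$ to leaves gives a tree $T'\in\mathcal T_{m-k,n}$ computing the same function. There are at least $(m/(100n))^k/k!$ ways to choose the twins. Each $T'$ arises from at most $2^k\binom{m-k+1}k\le(2m)^k/k!$ pairs of a tree and a choice of twins. Hence

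$$\#\{T'\in\mathcal T_{m-k,n}:T'\vee A\text{ fits}\}\ge(200n)^{-k}\,\#\{T\in\mathcal T^\circ:T\vee A\text{ fits}\}.$$

The trees $T'\vee A$ lie in $\mathcal T_{m,n}$ and are distinct for distinct pairs $(T',A)$. Summing over $A$ proves (1).

For (2), let $k=\lceil\log_2(2s)\rceil$. By the union bound, at least half of the $(2n)^k$ conjunctions $N_0$ of $k$ literals vanish on the whole sample. For such $N_0$, if $A$ fits then so does $(T_0\wedge N_0)\vee A$, for every $T_0\in\mathcal T_{m-k-|A|,n}$. Since $|\mathcal T_{i+1,n}|\le16n\,|\mathcal T_{i,n}|$,

$$Z\ge\tfrac12\,8^{-k}\sum_{|A|\le s,\ A\text{ fits}}(16n)^{-|A|}.$$

Finally, $8^k\le64s^3$. ⊠

### Proof of Lemma 3

Evaluate a tree from left to right, skipping a right subtree when the left one decides the gate. Let $A_v$ be the set of inputs on which node $v$ is visited. The left child of $v$ inherits $A_v$. The value of the left subtree splits $A_v$ in two, and the gate at $v$ determines which part goes to the right child.

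Designate the gate that would send the smaller part, choosing AND in a tie. *Mark* $v$ if it carries its designated gate. Given the shape and literals, the designation depends only on gates that precede $v$ in in-order. The marks are therefore independent fair coins, independent of the shape.

The *level* of $v$ is the number of marked ancestors that have $v$ in their right subtree. Thus $A_v$ has measure at most $2^{-\mathrm{level}(v)}$. Put

$$h=\lceil3\log_2s\rceil,\qquad L=128h^2s,$$

and let $R_j$ count the gates of level less than $j$. Replace each maximal subtree rooted at level $h$ by a leaf. The new tree has $R_h+1$ leaves, and it differs from the old one only on inputs that visit a replaced root. If $R_h<L$, these inputs have measure at most $L2^{-h}\le1/s$. It remains to show that $\Pi(R_h\ge L)\le e^{-s}$.

First consider the branching process $\pi$ in which each node is a leaf or a gate with equal probability, and gates carry independent fair marks. The functions $\Phi_j=\mathbb E_\pi z^{R_j}$ satisfy

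$$\Phi_0=1,\qquad\Phi_j=\tfrac12+\tfrac z4\Phi_j(\Phi_j+\Phi_{j-1}).$$

Take $\delta=1/(4h^2)$ and $z=1+\delta/8$. For $1\le j\le h$ and $\varphi=j\delta$, we have $\varphi^2/2\le\delta/8$, and so

$$\tfrac14(1+\varphi)(2+2\varphi-\delta)\le\tfrac12+\varphi-\tfrac\delta8\le1.$$

The recursion therefore preserves the bounds $\Phi_j\le1+j\delta$. Induction on a depth cutoff, followed by monotone convergence, gives $\Phi_h\le2$. Hence

$$\pi(R_h\ge L)\le2e^{-L/(64h^2)}=2e^{-2s}.$$

The marked shape under $\Pi$ has law $\pi$ conditioned on having $m$ gates, an event of probability $\Theta(m^{-3/2})$. If $m<2L$, this conditioning costs a factor $O(L^{3/2})$.

If $m\ge2L$, explore the nodes of level less than $h$ in preorder, and stop at the $L$-th gate. On $\{R_h\ge L\}$, this leaves $k\le L+1$ unexamined nodes, which root independent copies of the process. By the standard count of binary forests, these copies contain exactly $i=m-L$ gates with probability

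$$\frac k{2i+k}\binom{2i+k}i2^{-2i-k}\le k(2i+k)^{-3/2}\le(L+1)\,m^{-3/2}.$$

So the conditioning costs a factor $O(L)$.

In both cases, $\Pi(R_h\ge L)=O(L^{3/2}e^{-2s})\le e^{-s}$ for large $s$. ⊠
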